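\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}

\title{Instance-Optimal Device Scheduling for Asynchronous Federated Learning: Perfect Forecasts Save Only a Constant Factor in Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A digital twin (DT) is expected to lower the energy and latency of asynchronous federated learning (FL) by modelling and forecasting the network. However, it has been unclear how much even a perfect twin could save when every device must keep its share of the training. We answer this question for network states that are i.i.d.\ over rounds and arbitrarily dependent across devices. We measure the participation backlog by its subgaussian norm, which captures the model error it causes under worst-case data heterogeneity. First, we bound the cost of every scheduler that knows the entire future from below by a Gaussian average of a static transport cost. Second, we attain this bound with a causal scheduler that knows no statistics and never selects a busy device. Its backlog is larger by a universal constant factor, independent of the number of devices, the fading law and the horizon. Its cost per round is larger by three terms: a learning term of order $1/T$, a term exponentially small in the squared backlog per device, and the staleness bound times the largest participation share. We show that the last term is unavoidable.
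\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{N} an industrial Internet of Things (IoT) network, a digital twin (DT) can serve the edge server at three levels. It can mirror the present state of the devices, it can provide a statistical model of that state, and it can forecast future states. Each level needs more data and computation than the previous one, so a designer needs to know what each level is worth.

Asynchronous federated learning (FL) \cite{xie} makes this question concrete. In the formulation of Chu \textit{et al.} \cite{chu}, the server picks one device whenever a sub-channel is released. It minimizes a weighted sum of energy and latency, while virtual queues enforce a long-term participation rate for each device. Waiting for good channels lowers the cost, but it lengthens the queues and biases the model. Their CU-UCB algorithm comes with a regret bound of order $N/\tilde V+\sqrt{N\ln T/T}$ for $N$ devices, $T$ rounds and Lyapunov weight $\tilde V$.

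However, a bound of this kind does not identify the least cost that a given network permits at a given backlog. Nor does it say whether a better twin would help. We therefore compare the two extremes: a scheduler that sees the present and remembers the past, and a scheduler that knows the whole future. The contributions are as follows.
\begin{enumerate}
\item We prove a converse for clairvoyant schedulers under every state distribution (Theorem \ref{thm:conv}). The excess cost is at least a Gaussian average of the static transport cost, at a scale inversely proportional to the backlog.
\item We design a causal algorithm, token pool transport (TPT), that attains the converse after a constant rescaling of the backlog (Theorems \ref{thm:ach} and \ref{thm:main}). The constant is universal; in particular, no logarithm of $N$ is lost. No smoothness, nondegeneracy or finite-support condition is used, and the total cost of learning is bounded in $T$.
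\item We treat the fact that selected devices become unavailable. With staleness at most $\Delta$ and equal shares, this adds $O(\Delta/N)$ to the cost per round, and this order is necessary (Theorem \ref{thm:gap}).
\end{enumerate}

Section \ref{sec:rel} reviews earlier work and Section \ref{sec:model} gives the model. Section \ref{sec:prob} contains the converse, the algorithm and its analysis. Section \ref{sec:ex} works out examples and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Related Works}\label{sec:rel}
Two lines of research are close to ours.

\subsection{Resource Scheduling with Virtual Queues}
The drift-plus-penalty method \cite{neely} was combined with bandit learning in \cite{li} and applied to FL in \cite{xia,chu}. Berry and Gallager \cite{berry} found that excess power can fall no faster than the inverse square of the delay. Neely \cite{neely07} attained this law for many users within a logarithmic factor. Huang \textit{et al.} \cite{huang} shortened the queues by learning the Lagrange multipliers. These sharper results assume a particular local shape of the dual function, and their constants depend on the network.

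Prediction was added to backpressure in \cite{huang2}. Spencer \textit{et al.} \cite{ssx} showed that foresight can reduce the length of a one-sided queue by an unbounded factor. Our backlog is signed, because serving a device too often biases the model just as serving it too rarely does.

\subsection{Online Matching and Balancing}
Our algorithm borrows two ideas from online matching. The first is to use a transport plan to consume a uniformly random unit of supply. It is due to Gupta \textit{et al.} \cite{ggpw}; see also \cite{soar}. The second is to transport from an empirical law that includes the current request, which keeps the consumed unit exactly uniform when the true law is unknown. It appears in Harada \cite{harada} and Fakcharoenphol \textit{et al.} \cite{fmv}, and Lemma \ref{lem:sep} adapts their argument. Constant competitive ratios are now known for stochastic metric matching \cite{fmv,fk}. There the costs form a metric and a fixed supply is used up once. Here the costs are arbitrary and balance is required in every round.

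Subgaussian prefix sums are the measure of balance used in online discrepancy by Kulkarni \textit{et al.} \cite{krr}. Our dimension-free constants rely on van Handel's convex-order form \cite{vh} of Talagrand's comparison theorem.

\section{System Model}\label{sec:model}
\subsection{Digital Twin and Cost Model}
There are $N\ge2$ devices. In round $t$ a sub-channel is free, the DT reports the channel gains and CPU frequencies, and the server selects one device $n(t)$. As in \cite{chu}, an update costs a convex combination of its normalized latency and energy, minimized over the transmit power. An update that cannot meet its deadline or energy budget is charged $1$. The report thus determines a cost vector $c(t)\in[0,1]^N$.

\begin{assumption}\label{as:iid}
(Block fading) The vectors $c(t)$ are i.i.d.\ with an unknown law $P$ on $[0,1]^N$.
\end{assumption}

\subsection{Asynchronous Federated Learning Model}
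Device $n$ must receive a share $r_n>0$ of the rounds, where $\sum_nr_n=1$. The smallest and largest shares are $\rmin$ and $\rmax$. Throughout, $C$ denotes a universal constant that may change from line to line, and $c_0>0$ is a sufficiently small universal constant.

\begin{assumption}\label{as:stale}
(Bounded staleness) All devices are initially idle. A device selected in round $t$ is idle again by round $t+\Delta+1$, where $\Delta\ge0$ is an integer and $\Delta\rmax\le c_0$.
\end{assumption}

The actual durations may depend on the states in any way. The case $\Delta=0$ is classical opportunistic scheduling. With $\mathbf e_n$ the $n$th unit vector, the signed virtual queues are
\begin{equation}
Z(t)=tr-\sum_{s\le t}\mathbf e_{n(s)} .
\end{equation}

To see how $Z(t)$ affects learning, let device $n$ have loss $\frac12\|x-\mu_n\|^2$ and return its minimizer $\mu_n$. The average of the first $t$ jobs differs from the optimum $\sum_nr_n\mu_n$ by exactly $-t^{-1}\sum_nZ_n(t)\mu_n$. Along any direction this error is $-\ip{\theta}{Z(t)}/t$, where $\theta_n$ is the component of $\mu_n$. The data heterogeneity in that direction is
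\begin{equation}
V(\theta)=\sum_nr_n\theta_n^2-\ip{\theta}{r}^2 .
\end{equation}
Since the data are private, the scheduler must control this error for every $\theta$.

\begin{definition}
A random vector $X$ with zero sum is \emph{$m$-subgaussian} if, for every nonconstant $\theta\in\mathbb R^N$,
\begin{equation}
\E\exp\big(\ip{\theta}{X}^2/(mV(\theta))\big)\le2 .
\end{equation}
A scheduler is \emph{$m$-balanced} if for every $t$ we can write $Z(t)=Z^\circ(t)+D(t)$, where $Z^\circ(t)$ is $m$-subgaussian and $\E\|D(t)\|_1\le\Delta$.
\end{definition}

The remainder $D(t)$ has the size of the set of updates in flight, and it vanishes when $\Delta=0$. The main part causes a model error of order $\sqrt{mV(\theta)}/t$ and a backlog of order $\sqrt{mr_n}$ at device $n$. We assume $m\ge1/\rmin$, which allows each device a backlog of about one update.

\begin{remark}\label{rem:window}
By the Cauchy--Schwarz inequality, any scheduler that keeps $|Z_n(t)|\le B_n$ is $m$-balanced with $m=2\sum_nB_n^2/r_n$.
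\end{remark}

\section{Problem Formulation}\label{sec:prob}
A \emph{clairvoyant} scheduler may choose each $n(t)$ as a randomized function of $P$ and the entire sequence $c(1),c(2),\dots$. We even let it select busy devices. Our benchmark is
\begin{align}
(\mathcal P0)\quad J^*(m)=\inf\ &\liminf_{T\to\infty}\frac1T\sum_{t\le T}\E\,c_{n(t)}(t)\\
\text{s.t.}\ &\text{the scheduler is $m$-balanced},\notag
\end{align}
where the infimum runs over clairvoyant schedulers.

\subsection{Lower Bound for a Perfect Twin}
For $q\in\mathbb R^N$ with $\sum_nq_n=1$, define
\begin{equation}\label{eq:F}
F(q)=\max_{p\in[0,1]^N}\Big\{\E\min_n(c_n+p_n)-\ip pq\Big\}.
\end{equation}
If $q\ge0$, Kantorovich duality shows that $F(q)$ is the least expected cost of one round in which the selected device has law $q$. The prices may be confined to $[0,1]^N$ because the costs lie there. Let $G\sim\mathcal N(0,\operatorname{diag}(r)-rr^{\mathsf T})$ and
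\begin{equation}
\Psi(\sigma)=\E F(r+\sigma G)-F(r),\qquad\sigma\ge0 .
\end{equation}
This function is nonnegative and nondecreasing. Put $\sigma_m=1/(1600\kappa\sqrt m)$, where $\kappa\ge1$ is the universal constant of Lemma \ref{lem:comp}.

\begin{theorem}\label{thm:conv}
For every $P$ and every $m\ge1/\rmin$,
\begin{equation}
J^*(m)\ge F(r)+2\Psi(\sigma_m)-e^{-m\rmin}-\Delta/m .
\end{equation}
\end{theorem}

Proof: See Appendix \ref{app:conv}. \done

The reason is that, over a window of about $m$ rounds, the statically optimal selections fluctuate like a Gaussian vector. A small subgaussian backlog cannot absorb this fluctuation, even when it is known in advance.

\subsection{Decisions for Device Selection}
TPT has three components. A token pool sets the selection probabilities, a transport plan adapts the selection to the current state, and debts handle busy devices.

\textbf{Token pool:} Fix $w\ge2/\rmin$ and independent phases $U_n$ uniform on $[0,1)$. Draws are indexed by $f=1,2,\dots$. Before draw $f+1$, device $n$ has been issued a total of
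\begin{equation}
A_n(f)=\lfloor(f+w)r_n+U_n\rfloor,\qquad f\ge0,
\end{equation}
tokens. Draw $f$ removes one token, whose owner is called $v_f$. The pool after $f$ draws is $X(f)=A(f)-\sum_{i\le f}\mathbf e_{v_i}$, and its size is $W(f)$. In the \emph{pool process}, the law of $v_f$ given $U$ and the earlier draws is
\begin{equation}
q(f)=X(f-1)/W(f-1).
\end{equation}
Let $Z^\circ(f)=fr-\sum_{i\le f}\mathbf e_{v_i}$.

\begin{lemma}\label{lem:pool}
In the pool process:
\begin{enumerate}
\item[(a)] $Z^\circ(f)$ is $Cw$-subgaussian and $q(f)-r$ is $(C/w)$-subgaussian for every $f$;
\item[(b)] for distinct $f_1,\dots,f_k$ and any devices $n_1,\dots,n_k$,
\[
\Pr(v_{f_i}=n_i\text{ for all }i)\le\textstyle\prod_i(33\,r_{n_i}).
\]
\end{enumerate}
\end{lemma}

Proof: See Appendix \ref{app:pool}. \done

\textbf{Transport:} Let $\hat P_t$ be the empirical law of $c(1),\dots,c(t)$. To make draw $f$ in round $t$, the server computes a minimum-cost coupling $\pi_t$ of $\hat P_t$ and $q(f)$, and samples $v_f$ from $\pi_t(\cdot\,|\,c(t))$. This is a $t\times N$ transportation problem. Ties are broken by a fixed measurable rule that depends only on $\hat P_t$ and $q(f)$.

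\textbf{Debts:} A device is \emph{locked} if it was selected in one of the last $\Delta$ rounds. A draw of a locked device is a \emph{conflict}. It becomes a debt, which is repaid when the device unlocks. Algorithm \ref{alg} gives the details.

\begin{algorithm}[t]
\caption{TPT: Token Pool Transport}\label{alg}
Sample $U$ and set all debts to $0$\;
\For{$t=1,2,\dots$}{
 Observe $c(t)$ and update $\hat P_t$\;
 \eIf{$t>\Delta+1$ and $n(t-\Delta-1)$ has positive debt}{
  Select that device and lower its debt by $1$\;
 }{
  Make the next draw from $\pi_t(\cdot\,|\,c(t))$\;
  \While{the drawn device is locked}{
   Raise its debt by $1$\;
   Make the next draw $f$ directly from $q(f)$\;
  }
  Select the last drawn device\;
 }
}
\end{algorithm}

We call a round \emph{fresh} if it makes a draw. By induction, any $\Delta+1$ consecutive selections are distinct, so a busy device is never selected. The inner loop ends because the locked devices are issued tokens at a total rate below one.

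\subsection{Algorithm Analysis}
Let $\mathcal H_t$ record $U$ and all draws and selections up to round $t$.

\begin{lemma}\label{lem:sep}
For every $P$, the draws of TPT follow the pool process. In a fresh round, conditionally on $(\mathcal H_{t-1},\hat P_t)$, the pair formed by $c(t)$ and the first draw has law $\pi_t$.
\end{lemma}

Proof: See Appendix \ref{app:sep}. \done

Each round serves exactly one draw, with the debts of a device repaid in order. Let $O_t$ be the number of draws $f\le t$ not served by the end of round $t$.

\begin{lemma}\label{lem:busy}
Each draw is a conflict with probability at most $C\Delta\rmax$, and $\E O_t\le\Delta/2$ for all $t$.
\end{lemma}

Proof: See Appendix \ref{app:busy}. \done

\begin{theorem}\label{thm:ach}
There is a universal $C_1$ such that, for $m\ge1/\rmin$, TPT with $w=C_1m$ is $Cm$-balanced and satisfies
\begin{equation}
\frac1T\sum_{t\le T}\E\,c_{n(t)}(t)\le F(r)+\Psi(\sigma_m)+C\Delta\rmax+\frac RT
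\end{equation}
for every $P$ and $T$, where $R=CNm\,\rmin^{-1}\ln m$.
\end{theorem}

Proof: See Appendix \ref{app:ach}. \done

Since $\Psi\ge0$ and $\Delta/m\le\Delta\rmax$, Theorems \ref{thm:conv} and \ref{thm:ach} together give our main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:iid} and \ref{as:stale} hold and let $m\ge1/\rmin$. TPT with $w=C_1m$ is causal, uses only the parameters $(r,m,\Delta)$, never selects a busy device, and is $Cm$-balanced. For every $P$ and every $T$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t\le T}\E\,c_{n(t)}(t)\le J^*(m)+e^{-m\rmin}+C\Delta\rmax+\frac RT .
\end{equation}
\end{theorem}

\begin{remark}
Adding a constant to all costs of one device does not change the set of optimal couplings. Hence, if the expected cost is an observed channel term plus an unknown mean computation cost, TPT need not estimate that mean.
\end{remark}

\section{Examples}\label{sec:ex}
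We illustrate the results analytically. Take equal shares, and let $B=\sqrt{m/N}$ be the backlog scale per device. The second term on the right of \eqref{eq:main} is then $e^{-B^2}$.

For every law, $\Psi(\sigma)\le\sigma\E\|G\|_1\le\sigma\sqrt N$, so $\Psi(\sigma_m)\le1/B$ however many devices there are. For $N=2$, the derivative of $F$ along the simplex is the quantile function of $c_1-c_2$. Suppose that at level $\frac12+x$ this function differs from the median by order $|x|^a$. Then $\Psi(\sigma_m)$ has order $B^{-1-a}$ for large $B$. The case $a=1$ is the inverse-square law of \cite{berry}. TPT attains each of these rates without knowing $a$, up to the staleness and learning terms, and no forecast improves the exponent.

Finally, the term $\Delta\rmax$ cannot be removed.

\begin{theorem}\label{thm:gap}
Let the shares be equal, let $N>2\Delta$, and let each device be busy for exactly the $\Delta$ rounds after its selection. There is a law $P$ with $J^*(m)\to0$ as $m\to\infty$ under which every causal scheduler that avoids busy devices has long-run cost at least $\Delta/(2N)$. Under the same law, a clairvoyant scheduler that avoids busy devices and meets the shares in expectation has cost at most $\Delta/(4N)$.
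\end{theorem}

Proof: See Appendix \ref{app:gap}. \done

\section{Conclusion}\label{sec:conc}
We showed that one function, $\Psi$, governs the tradeoff between energy--latency cost and participation backlog for both clairvoyant and causal schedulers. Up to the additive terms in \eqref{eq:main}, a twin that only mirrors and stores the state comes within a universal constant factor in backlog of a twin that knows the future. We did not optimize the constants, and they are large. The result concerns i.i.d.\ states, shares that sum to one, and subgaussian backlog. We do not claim a universal constant for fading that is correlated in time, or against schedulers that control only their mean queue lengths.

\appendix
\subsection{Preliminaries}\label{app:pre}
Let $p^0$ attain $F(r)$ in \eqref{eq:F}. Define the reduced costs
\[
\tilde c_n=c_n+p_n^0-\min_k(c_k+p_k^0)\in[0,2].
\]
For any scheduler,
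\begin{equation}\label{eq:reduce}
\sum_{t\le T}\E\,c_{n(t)}(t)=TF(r)+\sum_{t\le T}\E\,\tilde c_{n(t)}(t)+\ip{p^0}{\E Z(T)}.
\end{equation}
If the scheduler is $m$-balanced, the last term is at most $\sqrt m+\Delta$ in absolute value.

Let $\mathcal P=[0,1]^N-p^0$, $g(p)=\E\min_n(\tilde c_n+p_n)$ and $d(p)=\ip pr-g(p)$. For $x$ with zero sum, put
\begin{equation}\label{eq:phi}
\begin{split}
\varphi(x)&=F(r+x)-F(r)+\ip{p^0}x\\
&=\max_{p\in\mathcal P}\{-\ip px-d(p)\}.
\end{split}
\end{equation}
The function $\varphi$ is convex, nonnegative, zero at the origin and $1$-Lipschitz for $\|\cdot\|_1$, and $\Psi(\sigma)=\E\varphi(\sigma G)$. Write $\Pi x=x-(\sum_nx_n)r$. Then $\|\Pi x\|_1\le2\|x\|_1$, and we may take $G=\Pi(\sqrt{r_n}\gamma_n)_n$ with $\gamma$ standard Gaussian.

We use three published results.
\begin{enumerate}
\item \emph{Subgaussian comparison} \cite[Thm.~1.1]{vh}. Suppose $\E Y=0$ and $\Pr(|\ip aY|>x)\le2e^{-x^2/2}$ for all unit vectors $a$ and all $x\ge0$. Then $\E h(Y)\le\E h(C_0\gamma)$ for every convex $h$, where $C_0\ge1$ is universal.
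\item \emph{Tusn\'ady's inequality} \cite{cp}. A sum $S$ of $j$ independent fair signs can be coupled with a standard normal $\gamma$ so that $|S-\sqrt j\gamma|\le2+\gamma^2/4$.
\item \emph{The Vapnik--Chervonenkis inequality} \cite[Thm.~12.5]{dgl}. If a class of sets cuts at most $s$ subsets out of any $t$ points, then $\Pr(\sup_A|\hat P_t(A)-P(A)|>x)\le8se^{-tx^2/32}$.
\end{enumerate}

\begin{lemma}\label{lem:comp}
Let $\kappa=2C_0$. (a) If $X$ is $m$-subgaussian, for any $m>0$, then $\E\varphi(X)\le\Psi(\kappa\sqrt m)$. (b) If $x$ has zero sum and $\|x\|_1\le\sigma\sqrt{\rmin}/2$, then $\varphi(x)\le\Psi(\sigma)$.
\end{lemma}

Proof: (a) Let $\epsilon$ be an independent fair sign and $Y_n=\epsilon X_n/\sqrt{mr_n}$. For a unit vector $a$, the vector $\theta_n=a_n/\sqrt{r_n}$ has $V(\theta)\le1$, so $Y$ satisfies the hypothesis of the comparison theorem. Apply that theorem to $h(y)=\varphi(2\sqrt m\,\Pi(\sqrt{r_n}y_n)_n)$ to get
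\[
\E\varphi(X)\le2\E\varphi(\epsilon X)\le\E\varphi(2\epsilon X)\le\Psi(\kappa\sqrt m).
\]

(b) For $i\ne j$, let $b=\mathbf e_i/\sqrt{r_i}-\mathbf e_j/\sqrt{r_j}$ and $\epsilon=\operatorname{sign}\ip b\gamma$. Then $\E[G\,|\,\epsilon]=\epsilon\beta(\mathbf e_i-\mathbf e_j)$, where $\beta=\sqrt{2/\pi}/\|b\|_2\ge\sqrt{\rmin}/2$. Jensen's inequality gives
\[
\Psi(\sigma)\ge\tfrac12\varphi(\sigma\beta(\mathbf e_i-\mathbf e_j))\ge\varphi(\sigma\beta(\mathbf e_i-\mathbf e_j)/2).
\]
The vectors $(\mathbf e_i-\mathbf e_j)/2$ are the vertices of the zero-sum unit $\ell_1$ ball, so (b) follows by convexity. \done

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Fix an $m$-balanced clairvoyant scheduler. By \eqref{eq:reduce}, its cost is $F(r)+\eta$, where $\eta=\liminf T^{-1}\sum_{t\le T}\E\,\tilde c_{n(t)}(t)$. Set $\ell=(40\kappa)^2m$, so that
\[
\sigma_m=\frac1{40\sqrt\ell}=\frac{\kappa\sqrt m}{\ell}.
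\]

\emph{Step 1: Labels.} Using independent randomness, attach to each $c(t)$ a label $k(t)$ drawn from an optimal coupling of $P$ and $r$. The pairs $(c(t),k(t))$ are i.i.d. Since $\E\,\tilde c_{k(t)}(t)=0$, we have $\tilde c_{k(t)}(t)=0$ almost surely. Therefore
\[
d_k(p):=p_k-\E\big[\min_n(\tilde c_n+p_n)\,\big|\,\text{label }k\big]\ge0,
\]
and $\sum_kr_kd_k(p)=d(p)$.

\emph{Step 2: A bounded signal.} Consider the rounds $u+1,\dots,u+L$, where $L$ is an independent Poisson variable of mean $\ell$. The label counts $K_k$ in this window are independent Poisson variables of means $\ell r_k$. Let $j_k=\lfloor\ell r_k\rfloor\ge\ell r_k/2$. By independent thinning, split $K_k$ into $j_k$ independent Poisson variables of mean one and an independent remainder.

To each mean-one variable $Q$ attach a sign. It is $-1$ if $Q=0$, and otherwise it is $-1$ with probability $(e-2)/(2e-2)$. This sign is fair, and $\E[Q-1\,|\,\text{sign}]=\alpha\cdot\text{sign}$ with $\alpha=1/(e-1)$. Let $S_k$ be the sum of the $j_k$ signs of label $k$. The $S_k$ are independent, and
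\begin{equation}\label{eq:signal}
\E[K_k\,|\,S]=\ell r_k+\alpha S_k\le2\ell r_k .
\end{equation}

\emph{Step 3: Random prices.} Let $x=-\alpha\Pi S/(4\ell)$, and let $p=p(S)$ attain $\varphi(x)$ in \eqref{eq:phi}. In each round of the window,
\[
\tilde c_{n(t)}(t)\ge\min_n(\tilde c_n(t)+p_n)-p_{n(t)} .
\]
The selection counts in the window are $Lr-Y$, where $Y=Z(u+L)-Z(u)$. Given $L$ and the labels, the costs are independent of $S$. Summing over the window and using \eqref{eq:signal}, we obtain
\begin{align}
\E\sum_{t=u+1}^{u+L}&\tilde c_{n(t)}(t)\notag\\
&\ge\E\Big[\ip p{\Pi K}-\sum_kK_kd_k(p)+\ip pY\Big]\notag\\
&\ge\E\big[\alpha\ip p{\Pi S}-2\ell d(p)+\ip pY\big]\notag\\
&=\E\big[4\ell\varphi(x)+2\ell d(p)+\ip pY\big]\notag\\
&\ge4\ell\,\E\varphi(x)-2\ell\,\E\varphi(Y/(2\ell)).\label{eq:key}
\end{align}
The last step holds pointwise by \eqref{eq:phi}. Thus the dependence between $p$ and $Y$, which is where foresight acts, plays no role.

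The scheduler is independent of $L$. Convexity, the Lipschitz bound and Lemma \ref{lem:comp}(a) give
\begin{equation}\label{eq:slack}
\begin{split}
\E\varphi\Big(\frac Y{2\ell}\Big)&\le\frac12\E\varphi\Big(\frac{Z(u+L)}\ell\Big)+\frac12\E\varphi\Big(\frac{-Z(u)}\ell\Big)\\
&\le\Psi(\sigma_m)+\Delta/\ell .
\end{split}
\end{equation}

\emph{Step 4: The signal dominates a Gaussian.} Tusn\'ady's coupling yields $\frac34\sqrt{j_k}\,|\bar\gamma_k|\le|S_k|+2$, where $\bar\gamma_k=\gamma_k\mathbf 1\{\gamma_k^2\le j_k\}$. For a convex $h$ on $\mathbb R$ and an independent fair sign $\epsilon$, symmetry gives
\begin{align*}
\E h(\tfrac34\sqrt{j_k}\,\bar\gamma_k)&\le\E h(\epsilon|S_k|+2\epsilon)\\
&\le\tfrac13\E h(3S_k)+\tfrac23\E h(3\epsilon)\le\E h(3S_k).
\end{align*}
Hence $S_k$ dominates $\frac14\sqrt{j_k}\,\bar\gamma_k$ in the convex order. Moreover, $\alpha\sqrt{j_k}/(16\ell)\ge\sigma_m\sqrt{r_k}$. Replacing the independent symmetric coordinates one at a time, and then removing the truncation, we get
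\begin{align}
\E\varphi(x)&\ge\E\varphi\big(\sigma_m\Pi(\sqrt{r_k}\bar\gamma_k)_k\big)\notag\\
&\ge\Psi(\sigma_m)-2\sum_k\sigma_m\sqrt{r_k}\,e^{-j_k/2}\notag\\
&\ge\Psi(\sigma_m)-e^{-m\rmin}/20 .\label{eq:gauss}
\end{align}
Here we used $\E|\gamma_k-\bar\gamma_k|\le e^{-j_k/2}$ and $\sigma_m\sqrt{r_k}\le r_k/40$.

Average \eqref{eq:key} over $u=0,\dots,T-1$. Because $\tilde c$ is bounded, the left side has lower limit $\ell\eta$. By \eqref{eq:slack} and \eqref{eq:gauss}, $\eta\ge2\Psi(\sigma_m)-e^{-m\rmin}/5-2\Delta/\ell$. \done

\subsection{Proof of Lemma \ref{lem:pool}}\label{app:pool}
Let $\xi(f)=A(f)-(f+w)r$. Its coordinates are independent, centered and bounded by one. The size $W(f)=w+\sum_n\xi_n(f)$ depends only on $U$, and it lies in $[w/2,3w/2]$ because $N\le w/2$. Also,
\begin{equation}\label{eq:proj}
Z^\circ(f)=\Pi X(f)-\Pi\xi(f),\quad q(f+1)-r=\frac{\Pi X(f)}{W(f)} .
\end{equation}

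We may regard each draw as removing a uniformly random token. A token first counted in $A(s)$ has age $f-s$ at time $f$. Given $U$, it is still in the pool with probability
\[
\beta_s=\prod_{u=s}^{f-1}\Big(1-\frac1{W(u)}\Big)\le e^{-2(f-s)/(3w)} .
\]
At most $(a+w)r_n+1\le(a+2w)r_n$ of the tokens issued to device $n$ have age at most $a$. So the age $a_i$ of the $i$th youngest satisfies
\begin{equation}\label{eq:age}
e^{-2a_i/(3w)}\le4e^{-i/b_n},\qquad b_n=3wr_n/2 .
\end{equation}
These bounds sum to at most $4b_n$.

(a) We use the standard properties of the subgaussian norm $\|\cdot\|_{\psi_2}$ \cite[Ch.~2]{versh}. Take $\theta$ with $\ip\theta r=0$. Hoeffding's inequality and $w\rmin\ge1$ give $\|\ip\theta{\xi(s)}\|_{\psi_2}\le C\sqrt{wV(\theta)}$. By \eqref{eq:proj}, it suffices to prove the same bound for $\ip\theta{X(f)}$.

For the conditional mean, summation by parts gives
\[
\ip\theta{\E[X(f)|U]}=\ip\theta{\xi(f)}-\sum_{s<f}(\beta_{s+1}-\beta_s)\ip\theta{\xi(s)} .
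\]
The coefficients obey $0\le\beta_{s+1}-\beta_s\le\frac2w(1-\frac2{3w})^{f-s-1}$. These deterministic bounds sum to at most $3$, so the triangle inequality controls the conditional mean.

For the fluctuation, fix $U$. Give the tokens positive weights $z_j$, either all at least $1$ or all at most $1$. After one draw from a pool of size $W$, the expected product of the remaining weights is
\[
\prod_jz_j\cdot\Big(1+\sum_j\frac{z_j^{-1}-1}W\Big)\le\prod_j\Big(1+(z_j-1)\big(1-\tfrac1W\big)\Big).
\]
Indeed, $1+\sum y_j\le\prod(1+y_j)$ when the $y_j\ge-1$ share a sign. The new weights lie on the same side of $1$, so we may iterate backward in time. For a vector $\lambda$ whose entries share a sign, this gives
\[
\ln\E\big[e^{\ip\lambda{X(f)-\E[X(f)|U]}}\,\big|\,U\big]\le\sum_nh_n(\lambda_n),
\]
where $h_n(y)=\sum_i[\ln(1+\rho_i(e^y-1))-y\rho_i]$ and $\rho_i\le4e^{-i/b_n}$ are the survival probabilities of the tokens of device $n$.

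If $y\le1$, then $h_n(y)\le y^2\sum_i\rho_i\le4b_ny^2$. If $y>1$, then
\[
h_n(y)\le b_n\int_0^\infty\ln(1+e^{y+2-x})\,dx\le7b_ny^2 .
\]
Apply this to all real multiples of the positive part of $\theta$, and separately of its negative part. Each part contributes at most $C\sqrt{wV(\theta)}$ to the $\psi_2$ norm, which proves (a).

(b) Fix $U$ and distinct tokens issued at times $s_i<f_i$. Let $h_u$ count the indices $i$ with $s_i<u\le f_i$. Consider the event that token $i$ is removed at draw $f_i$ for every $i$. It is impossible unless $h_u\le W(u-1)$ for all $u$. In that case its probability is
\begin{align*}
&\prod_i\frac1{W(f_i-1)}\prod_{u\notin\{f_i\}}\Big(1-\frac{h_u}{W(u-1)}\Big)\\
&\quad\le\Big(\frac2w\Big)^k\exp\Big(k-\sum_u\frac{h_u}{W(u-1)}\Big)\\
&\quad\le\prod_i\frac{2e}w\,e^{-2(f_i-s_i)/(3w)} .
\end{align*}
Sum over the tokens of each $n_i$ using \eqref{eq:age}. Each factor becomes at most $12e\,r_{n_i}\le33r_{n_i}$. \done

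\subsection{Proof of Lemma \ref{lem:sep}}\label{app:sep}
We show by induction that $\mathcal H_t$ is independent of $\hat P_t$; for $t=0$ there is nothing to prove. Suppose this holds at $t-1$. Since $c(t)$ is independent of the past, $\mathcal H_{t-1}$ is independent of $(\hat P_{t-1},c(t))$. By exchangeability, the law of $c(t)$ given $(\mathcal H_{t-1},\hat P_t)$ is therefore $\hat P_t$.

The record $\mathcal H_{t-1}$ determines whether the round is fresh, the next draw index $f$, and $q(f)$. In a fresh round, $(c(t),v_f)$ thus has conditional law $\pi_t$, so $v_f$ has conditional law $q(f)$ whatever $\hat P_t$ is. The remaining steps do not use the costs. Hence the law of $\mathcal H_t$ given $(\mathcal H_{t-1},\hat P_t)$ does not depend on $\hat P_t$, and every draw has its pool law. \done

\subsection{Proof of Lemma \ref{lem:busy}}\label{app:busy}
The case $\Delta=0$ is trivial. Otherwise let $\Lambda=\Delta+1\le2\Delta$. A \emph{spell} consists of a non-conflict draw of a device and all conflicts of that device before its next non-conflict draw. Let $k_f$ be the number of draws that precede $f$ in its spell, so that $f$ is a conflict exactly when $k_f\ge1$.

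If the spell starts in round $t_0$, then $f$ is served in round $t_0+k_f\Lambda$. At least $t$ draws are made in the first $t$ rounds, so $t_0\le f$. We claim that
\begin{equation}\label{eq:spell}
\Pr(k_f\ge k)\le(C\Delta\rmax)^k,\qquad k\ge1 .
\end{equation}
The lemma follows from this claim, because for small $c_0$
\[
\E O_t\le\sum_{f\le t}\Pr(k_f\Lambda>t-f)\le\Lambda\sum_{k\ge1}(C\Delta\rmax)^k\le\frac\Delta2 .
\]

To prove \eqref{eq:spell}, cut the draws before $f$ into blocks $I_1,I_2,\dots$ of length $4\Lambda$, counting backward from $f$. Call a full block \emph{good} if it contains at least $2\Lambda$ distinct devices, and \emph{bad} otherwise. At most $\Delta$ spells are in progress when a block begins. A good block therefore contains at least $\Lambda$ non-conflict draws, each of which ends a round.

Suppose $k_f\ge k$ and the spell of $f$ starts in $I_j$. Draw $f$ is made before round $t_0+k_f\Lambda$, so fewer than $k_f$ of the blocks $I_1,\dots,I_{j-1}$ are good. Thus $k_f$ plus the number of bad blocks among them is at least $j$. With $i=\max\{k,\lceil j/2\rceil\}$, one of two events occurs within $I_1,\dots,I_{2i}$: the device $v_f$ appears at least $i$ times, or at least $i$ blocks are bad.

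By Lemma \ref{lem:pool}(b), the first event has probability at most
\[
\binom{8\Lambda i}{i}\sum_n(33r_n)^{i+1}\le(C\Lambda\rmax)^i .
\]
The same lemma shows that any $h$ equalities $v_a=v_b$ forming a forest hold together with probability at most $(33^2\rmax)^h$. A bad block has $2\Lambda$ positions that each repeat an earlier position of the block. These equalities form a forest, which can be chosen in at most $2^{4\Lambda}(4\Lambda)^{2\Lambda}$ ways. The second event thus has probability at most $4^i(16\cdot33^2\Lambda\rmax)^{2\Lambda i}$. Summing both bounds over $i\ge k$ proves \eqref{eq:spell} when $c_0$ is small. \done

\subsection{Proof of Theorem \ref{thm:ach}}\label{app:ach}
The first $t$ rounds serve $t$ draws, so $\|Z(t)-Z^\circ(t)\|_1\le2O_t$. By Lemmas \ref{lem:pool}--\ref{lem:busy}, TPT is $Cm$-balanced. By Lemmas \ref{lem:pool}(a) and \ref{lem:comp}(a), we can fix a universal $C_1\ge2$ so that
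\begin{equation}\label{eq:qcost}
\E\varphi(2(q(f)-r))\le\Psi(\sigma_m)\quad\text{for all }f .
\end{equation}

\emph{Step 1: The empirical plan.} The costs $c$ and $\tilde c$ have the same optimal couplings. By duality, the reduced cost of the optimal coupling of $\hat P_t$ and $q$ is
\[
\hat\varphi_t(q)=\max_{p\in\mathcal P}\{\hat g_t(p)-\ip pq\}\le2,
\]
where $\hat g_t$ is $g$ with $P$ replaced by $\hat P_t$.

Let $a(c,p)$ be the smallest index minimizing $\tilde c_n+p_n$. Let $\nu(p)$ and $\hat\nu_t(p)$ be its laws under $P$ and $\hat P_t$, and put $\varepsilon_t=\sup_p\|\nu(p)-\hat\nu_t(p)\|_1$. We have $\hat g_t(0)=g(0)=0$. Integrating along the segment from $0$ to a maximizer $p$ gives $\hat g_t(p)=g(p)-\ip py$, where
\[
y=\int_0^1\big(\nu(sp)-\hat\nu_t(sp)\big)\,ds .
\]
This vector has zero sum and $\|y\|_1\le\varepsilon_t$. By \eqref{eq:phi}, $\hat\varphi_t(q)\le\varphi(q-r+y)$. With $\delta=\sigma_m\sqrt{\rmin}/4$, convexity and Lemma \ref{lem:comp}(b) yield
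\begin{equation}\label{eq:emp}
\hat\varphi_t(q)\le\tfrac12\varphi(2(q-r))+\tfrac12\Psi(\sigma_m)+2\cdot\mathbf 1\{\varepsilon_t>\delta\}.
\end{equation}

\emph{Step 2: The cost of learning.} The quantity $\varepsilon_t/2$ is the largest deviation of $\hat P_t$ from $P$ over the sets $\{c:a(c,p)\in\mathcal S\}$, where $\mathcal S$ is a set of devices. On $t$ points, the values $a(c,p)$ are determined by the signs of $H=t\binom N2$ affine functions of $p\in\mathbb R^N$. These have at most $\sum_{j\le N}2^j\binom Hj\le(tN^2)^N$ sign patterns. There are $2^N$ choices of $\mathcal S$, so
\[
\Pr(\varepsilon_t>\delta)\le8(2tN^2)^Ne^{-t\delta^2/128}.
\]
For $t\ge CN\delta^{-2}\ln(N/\delta)$ the right side is at most $e^{-t\delta^2/256}$. Since $2\le N\le1/\rmin\le m$, we conclude that
\begin{equation}\label{eq:learn}
\sum_{t\ge1}\Pr(\varepsilon_t>\delta)\le CNm\,\rmin^{-1}\ln m .
\end{equation}

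\emph{Step 3: Summation.} In a fresh round $t$, let $f_t$ be the index of the first draw. These indices are distinct, and $f_t$ is determined by $\mathcal H_{t-1}$.

Exactly $O_T$ of the first $T$ rounds serve a draw of index above $T$. Each of the other rounds is of one of three kinds: it serves its own first draw, it begins with a conflict, or it repays one. In the last two cases we charge the round to that conflict, whose index is at most $T$. Each conflict is charged at most twice. Using $0\le\tilde c\le2$ and Lemmas \ref{lem:sep} and \ref{lem:busy},
\[
\sum_{t\le T}\E\,\tilde c_{n(t)}(t)\le\E\sum_{\substack{t\le T\text{ fresh}\\ f_t\le T}}\hat\varphi_t(q(f_t))+CT\Delta\rmax+\Delta .
\]
By \eqref{eq:emp}, $\varphi\ge0$, \eqref{eq:qcost} and \eqref{eq:learn}, the first term on the right is at most $T\Psi(\sigma_m)+CNm\rmin^{-1}\ln m$. Substituting in \eqref{eq:reduce} and using $\Delta\le N$ completes the proof. \done

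\subsection{Proof of Theorem \ref{thm:gap}}\label{app:gap}
With probability $1/2$, let all costs be $0$. Otherwise, let a uniformly random \emph{preferred} device cost $0$ and all others cost $1$. After round $\Delta$, a causal scheduler has $\Delta$ busy devices, chosen independently of $c(t)$. It therefore pays at least $\Delta/(2N)$ per round.

In a frame of $kN$ rounds, a clairvoyant scheduler that ignores availability can select each device exactly $k$ times. It pays only for the preferences of a device beyond the first $k$. Each device is preferred $k/2$ times on average, so the cost per round tends to $0$ as $k\to\infty$. The backlog is bounded, so $J^*(m)\to0$ by Remark \ref{rem:window}.

For the last claim, select the preferred device unless it was also preferred in one of the previous $\Delta$ rounds. This exception has probability at most $\Delta/(4N)$. Fill the other rounds in order, each with a uniformly random device among those not placed within $\Delta$ rounds on either side. Such a device exists because $N>2\Delta$. By symmetry, each device is selected with probability $1/N$ in every round. \done

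\end{document}
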